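# The breakdown point of weighted means of curves in all Sobolev norms at once

Claude

*Autonomous unpublished manuscript*

M-estimators of location for functional data are weighted means of the observed curves, and they can resist almost 50% of outliers in the Hilbert norm used to compute them. Different outliers call for different Sobolev norms. This paper asks whether one weighted mean of infinitely differentiable curves can be robust in all these norms at once. When measurability is not required, the best breakdown point that can be guaranteed at every sample of size $n$ is determined exactly, and it is attained by a translation and scale equivariant estimator. Its limit is $1/2$ if and only if the cardinals $\mathfrak b$ and $\mathfrak d$ are equal. If the usual axioms of set theory are consistent, they do not decide this limit, whose possible values are exactly $1/2,1/3,1/4,\dots$ and $0$. Every Borel measurable weighted mean is broken by one outlier at a comeagre set of samples. Nevertheless, a Borel measurable Huber M-estimator with a data-driven norm has breakdown point at least $\lfloor n/2\rfloor/n$ at almost every sample from any non-constant Gaussian random element with smooth paths.

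*Keywords:* breakdown point; continuum hypothesis; functional data; M-estimators of location; shape outliers; Sobolev norms; trimming

## 1. Introduction

Many robust estimators of the center of a sample of curves are convex combinations of those curves. This is the case for depth-based and impartial trimmed means [7,10]. By the Representer theorem of Kim and Scott [13], it is also the case for the M-estimators studied by Sinova, González-Rodríguez and Van Aelst [19]. Such estimators inherit every convex constraint satisfied by the data, such as positivity or monotonicity, and their weights show which curves have been treated as outliers.

In [19] it is proved that Huber M-estimators have finite sample breakdown point $\frac1n\lfloor\frac{n+1}{2}\rfloor$ in the norm with which they are computed. The simulations there use the $L^2$ norm against magnitude outliers, but the Sobolev norm of $W^{1,2}$ against shape outliers. An outlier that shows only in its curvature would require $W^{2,2}$, and so on. It is therefore natural to ask whether the norm has to be chosen at all. *How many outliers can a weighted mean resist if every derivative of the estimate must stay bounded?*

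Robust location estimation is well developed for an arbitrary given norm or metric [6,8,16,17], but we have not found this question in the literature. Its answer turns out to depend on axioms beyond the usual ones of set theory (ZFC).

The closest precedent is the undecidable learning problem of Ben-David et al. [3]. Hart [11] related that problem to the characterizations of the alephs by Kuratowski [14] and Sierpiński [18], and showed by a category argument that it has no Borel solution. Theorem 3.1 below adapts Hart's argument, and the upper bound in Theorem 4.1 adapts that of Kuratowski and Sierpiński. In statistical terms, their characterizations concern one outlier, finite rather than bounded sets of estimates, and no equivariance. The main new step here is an equivariant trimming procedure that meets the upper bound for every number of outliers. The resulting value is governed by the growth rates of sequences, and is not determined by the size of the continuum.

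In Section 2, the problem is formalized and a version with finitely many norms is solved. Section 3 deals with Borel measurable estimators, including an M-estimator with a data-driven norm. The maximal breakdown point of all weighted means is obtained in Section 4, and Section 5 contains some concluding remarks.

## 2. Weighted means and their breakdown point

Let $\mathbb F=C^\infty([0,1])$ be endowed with the Sobolev norms
$$\|x\|_k^2=\sum_{j=0}^k\int_0^1 (D^jx)^2,\qquad k=0,1,2,\dots$$
These make $\mathbb F$ a separable Fréchet space. A subset of $\mathbb F$ is *bounded* if it is bounded in each norm.

For a sample $\mathbf x=(x_1,\dots,x_n)$, let $\mathbf x_A$ be the subsample with indices in $A$, and let $\operatorname{diam}_k\mathbf x=\max_{i,j}\|x_i-x_j\|_k$. The set of samples in $\mathbb F^n$ that differ from $\mathbf x$ in at most $m$ places is denoted by $\mathcal Y_m(\mathbf x)$.

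**Definition 2.1.** A *weighted mean* is a map $T:\mathbb F^n\to\mathbb F$ of the form $T(\mathbf x)=\sum_iu_i(\mathbf x)x_i$, with $u_i(\mathbf x)\ge0$ and $\sum_iu_i(\mathbf x)=1$. No regularity of the weights is assumed.

**Definition 2.2.** An estimator $T$ *resists $m$ outliers* at $\mathbf x$ if $T(\mathcal Y_m(\mathbf x))$ is bounded. Its *breakdown point* $\varepsilon^*(T,\mathbf x)$ is $m/n$ for the least $m$ for which this fails. The *maximal breakdown point* is
$$\varepsilon_n^*=\max_T\ \min_{\mathbf x\in\mathbb F^n}\varepsilon^*(T,\mathbf x),$$
where $T$ ranges over all weighted means.

Thus, $\varepsilon^*(T,\mathbf x)$ is the smallest of the usual finite sample breakdown points [9] in the spaces $W^{k,2}$.

Let $\mathcal N$ be the set of sequences $f=(f(k))_{k\ge0}$ of positive integers, ordered coordinatewise. The curves $e_N(t)=\sqrt2\sin(2\pi Nt)$, $N\ge1$, are orthogonal in every $W^{k,2}$ and satisfy $N^k\le\|e_N\|_k\le C_kN^k$. They provide the outliers that we need.

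**Lemma 2.1.**

(i) *Given $k$, $\delta>0$ and $M>0$, there is a $z\in\mathbb F$ with $\|z\|_k<\delta$ and $\|z\|_{k+1}>M$.*

(ii) *Given $f\in\mathcal N$, there is a $z_f\in\mathbb F$, orthogonal in $L^2$ to all curves $\cos(2\pi jt)$, $j\ge1$, such that $\|z_f\|_k\ge f(k)$ for every $k$.*

**Proof.** For (i), take $z=N^{-k-1/2}e_N$ with $N$ large.

For (ii), take strictly increasing integers $N_j\ge2^jf(j)$ and set $z_f=\sum_{j\ge0}f(j)N_j^{-j}e_{N_j}$. For $j>k$, the $j$th term has $k$th norm at most $C_k2^{-j}$, so the series converges in $\mathbb F$. By orthogonality, $\|z_f\|_k$ is at least the $k$th norm of the $k$th term, which is at least $f(k)$. □

**Remark 2.1.** The Huber M-estimator in $W^{k,2}$, with fixed tuning parameter $a$, has weights proportional to $\min\{1,a/\|y_i-T(\mathbf y)\|_k\}$. Each weight is therefore at least $\frac1n\min\{1,a/\operatorname{diam}_k\mathbf y\}$. Adding the curves of Lemma 2.1(i) to one observation breaks the estimator in $W^{k+1,2}$, whatever the sample.

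With finitely many norms, breakdown can be avoided by working in the strongest one. However, the norms already compete if the bias in each of them must be proportional to the spread of the data in that same norm. The effect resembles the propagation of cellwise outliers [1].

**Proposition 2.2.** *Let $K\ge2$ and $1\le m\le n$. There exist a weighted mean $T$ and a constant $C$ such that*
$$\|T(\mathbf y)-x_1\|_k\le C\operatorname{diam}_k\mathbf x\quad\text{for all }\mathbf x\in\mathbb F^n,\ \mathbf y\in\mathcal Y_m(\mathbf x),\ 0\le k<K,$$
*if and only if $Km<n$.*

**Proof.** Suppose that $Km<n$. For each $k<K$, choose $A_k$ of size $n-m$ minimizing $\operatorname{diam}_k\mathbf y_{A_k}$. These sets have a common index $i$, and we put $T(\mathbf y)=y_i$. Each $A_k$ contains an unchanged index and satisfies $\operatorname{diam}_k\mathbf y_{A_k}\le\operatorname{diam}_k\mathbf x$. Hence, the bound holds with $C=2$.

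If $Km\ge n$, divide the indices into blocks $I_0,\dots,I_{K-1}$ of size at most $m$. For $j\in I_i$, let $y_j=N^{-i^2}e_{N^{2i}}$, whose $k$th norm is of order $N^{k^2-(k-i)^2}$. Some block $I_k$ has total weight at least $1/K$, so $\|T(\mathbf y)\|_k\ge N^{k^2}/K$ by orthogonality. Let $\mathbf x$ be obtained by replacing this block with zeros. All its curves have $k$th norm $O(N^{k^2-1})$, and the bound fails for large $N$. □

## 3. Borel measurable weighted means

We first show that no Borel rule for choosing the norm, the loss or the tuning parameters can repair the defect in Remark 2.1 at all samples. Recall that a set is *comeagre* if it contains a countable intersection of dense open sets. Three facts on Polish spaces will be used [12, Theorems 8.38, 8.41 and 19.1].

- A Borel map between Polish spaces has a continuous restriction to some comeagre set.
- If $D\subseteq X\times Y$ is comeagre, then the section $\{y:(x,y)\in D\}$ is comeagre for a comeagre set of $x$ (Kuratowski–Ulam).
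- If $X$ is nonempty without isolated points and the sets $R_n\subseteq X^n$ are comeagre, then there is a Cantor set in $X$ all of whose $n$-tuples of distinct points belong to $R_n$, for every $n$ (Kuratowski–Mycielski).

**Theorem 3.1.** *For each $n$, let $T_n$ be a Borel measurable weighted mean on $\mathbb F^n$. Then $\varepsilon^*(T_n,\mathbf x)=1/n$ on a comeagre subset of $\mathbb F^n$. Moreover, there is a non-atomic distribution on $\mathbb F$ with compact support, depending on $(T_n)$, whose simple random samples almost surely have this property for every $n$.*

**Proof.** Let $T_n$ be continuous when restricted to the comeagre set $D$. Let $R_n$ consist of those $\mathbf x\in D$ whose curves are linearly independent and for which the $n$ sections of $D$ through $\mathbf x$ are comeagre. Linear independence is an open and dense condition, so $R_n$ is comeagre.

Fix $\mathbf x\in R_n$ and an index $i$ with $u_i(\mathbf x)\ge1/n$. For $\mathbf y$ near $\mathbf x$, the weights are the unique solution of
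$$\sum_ju_j(\mathbf y)\langle y_j,y_l\rangle_{L^2}=\langle T_n(\mathbf y),y_l\rangle_{L^2},\qquad l=1,\dots,n.$$
They are thus continuous on $D$ near $\mathbf x$. Hence, there are $k$ and $\delta>0$ such that $u_i(\mathbf y)\ge1/(2n)$ whenever $\mathbf y\in D$ differs from $\mathbf x$ only at $i$ and $\|y_i-x_i\|_k<\delta$.

For every $M$, the open set $\{v:\|v-x_i\|_k<\delta,\ \|v\|_{k+1}>M\}$ is nonempty by Lemma 2.1(i), so it meets the $i$th section of $D$. Taking $y_i$ in the intersection gives
$$\|T_n(\mathbf y)\|_{k+1}\ge \frac{M}{2n}-\max_j\|x_j\|_{k+1}.$$
Therefore, $\varepsilon^*(T_n,\mathbf x)=1/n$. For the last assertion, take a non-atomic distribution on the Cantor set associated with the sets $R_n$. □

The distribution in Theorem 3.1 cannot always be taken Gaussian. To see this, we let the sample choose the Hilbert space. For $n\ge2$, define robust scales and a norm by
$$s_k(\mathbf y)=\min_{|A|=\lfloor n/2\rfloor+1}\operatorname{diam}_k\mathbf y_A,\qquad \|h\|_{\mathbf y}^2=\sum_{k\ge0}\frac{\|h\|_k^2}{4^ks_k(\mathbf y)^2}.$$
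If $s_0(\mathbf y)>0$, then $\mathbb H_{\mathbf y}=\{h\in\mathbb F:\|h\|_{\mathbf y}<\infty\}$ is a Hilbert space. Fix $a>0$ and let $\rho$ be the Huber loss, equal to $t^2/2$ for $t\le a$ and to $a(t-a/2)$ for $t>a$.

If a translate of $\mathbb H_{\mathbf y}$ contains more than half of the curves, let $T^H(\mathbf y)$ minimize $\sum_i\rho(\|y_i-h\|_{\mathbf y})$ over that translate, the sum being over the curves that it contains. In all other cases, let $T^H(\mathbf y)$ be the sample mean.

Projection onto the convex hull of these curves does not increase the distance to any of them, so a minimizer exists and can be taken in the hull. The objective is Borel in the sample and continuous in the weights, which range over a compact simplex. By the measurable selection theorem of [5], we may thus take $T^H$ to be a Borel measurable weighted mean.

**Theorem 3.2.** *Let $\mathbf x$ consist of $n\ge2$ distinct curves. Set $\delta_k=\min_{i\ne j}\|x_i-x_j\|_k$ and $\Delta_k=\operatorname{diam}_k\mathbf x$. If*
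$$R^2:=\sum_{k\ge0}4^{-k}(\Delta_k/\delta_k)^2<\infty,\tag{1}$$
*then $\varepsilon^*(T^H,\mathbf x)\ge\lfloor n/2\rfloor/n$. Condition (1) holds almost surely for a simple random sample from any Gaussian distribution on $\mathbb F$ that is not a point mass.*

**Proof.** Let $m=\lfloor n/2\rfloor-1$ and $\mathbf y\in\mathcal Y_m(\mathbf x)$, and let $S$ be a set of $n-m$ unchanged indices. Every set of $m+2$ indices contains two elements of $S$, and some such set is contained in $S$. Hence, $\delta_k\le s_k(\mathbf y)\le\Delta_k$. It follows that $\|x_i-x_j\|_{\mathbf y}\le R$ for $i,j\in S$, so all these curves take part in the minimization.

We now argue as in [15]. Fix $j\in S$ and put $\tau=\|T^H(\mathbf y)-x_j\|_{\mathbf y}$. The loss is $a$-Lipschitz and satisfies $at-a^2/2\le\rho(t)\le at$. Subtracting the objective at $x_j$ from that at $T^H(\mathbf y)$ gives
$$0\ge(n-m)\,a\,(\tau-2R-a/2)-ma\tau.$$
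Consequently, for every $k$,
$$\|T^H(\mathbf y)-x_j\|_k\le2^ks_k(\mathbf y)\,\tau\le2^k\Delta_k\,\frac{n-m}{n-2m}\,(2R+a/2),$$
and $T^H$ resists $m$ outliers at $\mathbf x$.

In the Gaussian case, let $W=X_1-X_2$ and $\sigma_k^2=E\|W\|_k^2\in(0,\infty)$. The covariance eigenvalues $\lambda_j$ of $W$ in $W^{k,2}$ sum to $\sigma_k^2$. Thus, for $t>0$,
$$P(\|W\|_k\le t\sigma_k)\le\sqrt e\,E\exp\Big(-\frac{\|W\|_k^2}{2t^2\sigma_k^2}\Big)=\sqrt e\prod_j\Big(1+\frac{\lambda_j}{t^2\sigma_k^2}\Big)^{-1/2}\le\sqrt e\,t.$$
Also, $P(\|W\|_k>k\sigma_k)\le k^{-2}$. Take $t=k^{-2}$ and apply the Borel–Cantelli lemma to each pair of observations. Almost surely, $\Delta_k/\delta_k\le k^3$ for all large $k$, which implies (1). □

## 4. The maximal breakdown point

We now consider all weighted means and all samples. For $F\subseteq\mathcal N$, let $c(F)$ be the least cardinality of a set $G\subseteq\mathcal N$ such that every $f\in F$ satisfies $f\le g$ for some $g\in G$. Clearly, $c(F)\le|F|$. The cardinal $\mathfrak d=c(\mathcal N)$ is the *dominating number* [4], and a diagonal argument shows that it is uncountable.

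Put $\kappa_0=1$ and, as long as $\kappa_r<\mathfrak d$,
$$\kappa_{r+1}=\min\{|F|:F\subseteq\mathcal N,\ c(F)>\kappa_r\}.\tag{2}$$
A set $G$ of size $\mathfrak d$ that dominates $\mathcal N$ has $c(G)=\mathfrak d$, so $\kappa_r<\kappa_{r+1}\le\mathfrak d$.

**Definition 4.1.** We denote by $\ell$ the integer for which $\kappa_\ell=\mathfrak d$, and put $\ell=\infty$ if there is none.

Since $\kappa_1=\aleph_0$, we have $\ell\ge2$. Moreover, $c(F)$ is countable exactly when a single sequence eventually dominates every member of $F$. Thus, $\kappa_2$ is the *bounding number* $\mathfrak b$, the least size of a family that has no such eventual bound.

The main result shows that $\ell$ plays the role of the number of norms in Proposition 2.2.

**Theorem 4.1.** *For every $n\ge1$,*
$$\varepsilon_n^*=\frac1n\Big\lceil\frac n\ell\Big\rceil,$$
*where $\lceil n/\infty\rceil=1$. The maximum is attained by a weighted mean, not necessarily measurable, that is translation equivariant, scale equivariant and invariant under permutations of the sample. The value does not increase if the original sample is required to consist of linearly independent curves.*

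### 4.1. Proof of the upper bound

Let $r=\min\{\ell,n\}$ and $m=\lceil n/r\rceil=\lceil n/\ell\rceil$. Divide the indices into blocks $I_1,\dots,I_r$ of size at most $m$. For $\mathbf f=(f_1,\dots,f_r)\in\mathcal N^r$, define the sample $\mathbf x(\mathbf f)$ by
$$x_j(t)=z_{f_i}(t)+\cos(2\pi jt),\qquad j\in I_i.$$
Its curves are linearly independent by Lemma 2.1(ii). Suppose that a weighted mean $T$ resists $m$ outliers at all these samples, and let $U_i(\mathbf f)$ be the total weight of block $I_i$.

Let $f_i$ vary while the other components $\mathbf f_{-i}$ stay fixed. At most $m$ curves change, so $T(\mathbf x(\mathbf f))$ remains bounded. So does $T(\mathbf x(\mathbf f))-U_i(\mathbf f)z_{f_i}$, which is a combination of finitely many fixed curves with coefficients in $[0,1]$. Hence, the curves $z_{f_i}$ with $U_i(\mathbf f)\ge1/r$ form a bounded set. As $\|z_{f_i}\|_k\ge f_i(k)$, there is a $G_i(\mathbf f_{-i})\in\mathcal N$ such that
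$$U_i(\mathbf f)\ge1/r\quad\Longrightarrow\quad f_i\le G_i(\mathbf f_{-i}).\tag{3}$$

By (2), there are sets $F_i$ with $|F_i|=\kappa_i$ and $c(F_i)>\kappa_{i-1}$, for $i=1,\dots,r$. We choose $f_r,f_{r-1},\dots,f_1$ in this order. Once $f_{i+1},\dots,f_r$ are fixed, the set
$$\{G_i(f_1',\dots,f_{i-1}',f_{i+1},\dots,f_r):f_1'\in F_1,\dots,f_{i-1}'\in F_{i-1}\}$$
has at most $\kappa_{i-1}$ elements. We can therefore choose $f_i\in F_i$ lying below none of them.

For the resulting $\mathbf f$, (3) gives $U_i(\mathbf f)<1/r$ for every $i$. This is impossible, because these weights sum to one. □

### 4.2. An estimator attaining the bound

If $\ell\ge n$, the sample mean attains the bound. We may thus assume that $\ell$ is finite and that $m:=\lceil n/\ell\rceil-1\ge1$.

For $0\le r\le\ell$, call a subset of $\mathbb F$ *$r$-small* if it is covered by at most $\kappa_r$ bounded sets. In particular, $0$-small means bounded. Translates and finite unions of $r$-small sets are $r$-small.

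Every bounded set lies in one of the bounded sets
$$B(g)=\{x:\|x\|_k\le g(k)\text{ for all }k\},\qquad g\in\mathcal N,$$
and $\mathbb F$ itself is $\ell$-small. The linear span of $\bigcup_{g\in G}B(g)$ is covered by the sets $B(N(g_1+\dots+g_p))$ with $N,p\ge1$ and $g_1,\dots,g_p\in G$. Hence, for $r\ge1$, the span of an $r$-small set is $r$-small.

The idea of the construction is to reduce the range of the estimate under contamination from $\ell$-small to bounded, at a cost of $m$ observations per level. The following lemma supplies the trimming criteria.

**Lemma 4.2.** *Let $1\le r\le\ell$ and let $V$ be an $r$-small linear subspace. There is a map $\nu_V^r$ on $V$ whose sublevel sets $\{\nu_V^r\le\xi\}$ are $(r-1)$-small, and such that:*

- *if $r=1$, it is a norm;*
- *if $r\ge2$, it takes values in the ordinals $\xi<\kappa_r$ and its sublevel sets are linear subspaces.*

**Proof.** If $r=1$, cover $V$ by $B(g_0),B(g_1),\dots$ and put $g(k)=2^k\max_{j\le k}g_j(k)$. The norm $\big(\sum_k\|x\|_k^2/g(k)^2\big)^{1/2}$ is finite on $V$, and its balls are bounded.

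If $r\ge2$, cover $V$ by sets $B(g_\zeta)$, $\zeta<\kappa_r$, and let
$$V_\xi=V\cap\operatorname{span}\bigcup_{\zeta\le\xi}B(g_\zeta).$$
For $\xi<\kappa_r$, the family $F=\{g_\zeta:\zeta\le\xi\}$ has fewer than $\kappa_r$ members. By (2), $c(F)\le\kappa_{r-1}$, so $V_\xi$ is $(r-1)$-small. Set $\nu_V^r(x)=\min\{\xi:x\in V_\xi\}$. □

We fix one such map for each pair $(r,V)$. A *selector* of size $p>m$ is a map $s:\mathbb F^p\to\{1,\dots,p\}$ that is unchanged when all curves undergo the same transformation $x\mapsto tx+h$, with $t\ne0$ and $h\in\mathbb F$. It is *$r$-resistant* if the set
$$D_S(\mathbf z)=\{y_{s(\mathbf y)}-y_j:\ \mathbf y\in\mathbb F^p,\ \mathbf y_S=\mathbf z,\ j\in S\}$$
is $r$-small for every $S$ of size $p-m$ and every $\mathbf z\in\mathbb F^{p-m}$. Here $\mathbf z$ represents the uncontaminated curves.

To check this property for given $S$ and $\mathbf z$, it suffices to find an $r$-small set that contains $y_{s(\mathbf y)}-y_j$ for *some* $j\in S$ whenever $\mathbf y_S=\mathbf z$. Indeed, finitely many translates of that set then cover $D_S(\mathbf z)$.

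The first two levels are handled together, so that equivariance costs no additional observations.

**Lemma 4.3.** *There is an $(\ell-2)$-resistant selector of size $2m+1$.*

**Proof.** Write $\nu=\nu_{\mathbb F}^\ell$, $V_\xi=\{\nu\le\xi\}$ and $\nu_\xi=\nu_{V_\xi}^{\ell-1}$. Given $\mathbf y\in\mathbb F^{2m+1}$, let $\xi_{ij}=\nu(y_i-y_j)$. Since the $V_\xi$ are subspaces,
$$\xi_{ii}=0,\qquad\xi_{ij}=\xi_{ji},\qquad\xi_{ij}\le\max\{\xi_{il},\xi_{lj}\}.\tag{4}$$
Call a set of $m+1$ indices a *majority*. Any two majorities intersect. For a majority $A$, define
$$Q(\mathbf y_A)=\max\{\nu_{\xi_{pq}}(y_i-y_j):\ i,j,p,q\in A,\ \xi_{ij}\le\xi_{pq}\}.$$

Let $\eta=\min_A\max_{i,j\in A}\xi_{ij}$, the minimum being over majorities. By (4), the relation $\xi_{ij}\le\eta$ is an equivalence. It has exactly one class $C$ with more than $m$ elements, and every majority meets $C$.

Say that a majority $A$ is *split* if $\xi_{pq}=\eta$ for some $p,q\in A\cap C$, where $p=q$ is allowed. Say that two majorities are *linked* if both are split or if they share an index outside $C$.

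Go through the majorities in increasing order of $Q$, breaking ties lexicographically. Keep each one that is not linked to any majority already kept. Let $A_1,\dots,A_b$ be those that are kept.

*The kept majorities have a common index in $C$.* This is clear if $b=1$. If $b\ge2$, their pairwise intersections are nonempty subsets of $C$, and at most one of them is split. In particular, $\eta>0$, since otherwise every majority would be split.

The relation $\xi_{ij}<\eta$ is then an equivalence, and its classes have at most $m$ elements by the minimality of $\eta$. A majority that is not split meets $C$ inside one such class. This class $C'\subseteq C$ is the same for all kept majorities that are not split, because they intersect in $C$. Thus, all pairwise intersections of kept majorities lie in $C'$. If no index belonged to all of them, counting memberships would give
$$b(m+1)\le(2m+1-|C'|)+(b-1)|C'|\le bm+1,$$
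which contradicts $b\ge2$.

Let $i=s(\mathbf y)$ be the least common index in $C$. A transformation $x\mapsto tx+h$ preserves the $\xi_{ij}$. It preserves $Q$ if $\ell\ge3$ and multiplies it by $|t|$ if $\ell=2$. Hence, $s$ is a selector.

*The selector is $(\ell-2)$-resistant.* Let $S$ be a majority with $\mathbf y_S=\mathbf z$. We claim that, for some $j\in S$ and some $\xi\in\{\xi_{pq}:p,q\in S\}$,
$$y_i-y_j\in\{x\in V_\xi:\nu_\xi(x)\le Q(\mathbf z)\}.\tag{5}$$
If $S$ is kept, take $j=i$. Otherwise, $S$ is linked to a kept majority $A$, which contains $i$ and satisfies $Q(\mathbf y_A)\le Q(\mathbf z)$. There are two cases.

- Suppose that some $j\in A\cap S$ lies outside $C$, and take $p\in S\cap C$. Then $\xi_{ip}\le\eta<\xi_{ij}$, so (4) gives $\xi_{ij}=\xi_{pj}$. Let $\xi$ be this value.
- Otherwise, $A\cap S\subseteq C$ and both $A$ and $S$ are split. Take any $j\in A\cap S$ and let $\xi=\eta$.

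In both cases $\xi_{ij}\le\xi$, and $\xi$ is the value $\xi_{pq}$ of a pair in $A$ as well as of a pair in $S$. Therefore, $\nu_\xi(y_i-y_j)\le Q(\mathbf y_A)\le Q(\mathbf z)$, which proves (5). The finitely many sets that can occur in (5) are $(\ell-2)$-small and are determined by $\mathbf z$. □

Each further level is gained by one trimming step. As for the impartial trimmed mean [7], the subsample that minimizes a criterion is retained.

**Lemma 4.4.** *If $1\le r\le\ell$ and there is an $r$-resistant selector of size $p$, then there is an $(r-1)$-resistant selector of size $p+m$.*

**Proof.** Let $s$ be the given selector, and let $V(S,\mathbf z)$ be the span of $D_S(\mathbf z)$, which is $r$-small. For $\mathbf w\in\mathbb F^p$, define
$$Q(\mathbf w)=\max\{\nu^r_{V(S,\mathbf w_S)}(w_{s(\mathbf w)}-w_j):\ |S|=p-m,\ j\in S\}.$$
Given $\mathbf y\in\mathbb F^{p+m}$, let $A$ be the lexicographically first set of size $p$ that minimizes $Q(\mathbf y_A)$. Let $s'(\mathbf y)$ be the index of the curve that $s$ selects from $\mathbf y_A$.

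A transformation $x\mapsto tx+h$ multiplies $D_S(\mathbf z)$ by $t$, and so preserves its span. It therefore preserves $Q$ if $r\ge2$ and multiplies it by $|t|$ if $r=1$. Thus, $s'$ is a selector.

Suppose that $\mathbf y_{S'}=\mathbf z$ with $|S'|=p$, and write $\mathbf w=\mathbf y_A$. Then $Q(\mathbf w)\le Q(\mathbf z)$ and $|A\cap S'|\ge p-m\ge1$. Choose a set $S$ of $p-m$ positions in $\mathbf w$ that correspond to indices in $S'$. Then $\mathbf w_S$ is a subsample of $\mathbf z$, so $V=V(S,\mathbf w_S)$ is one of finitely many spaces determined by $\mathbf z$. For some $j\in S'$,
$$y_{s'(\mathbf y)}-y_j\in\{x\in V:\nu_V^r(x)\le Q(\mathbf z)\}.$$
These finitely many sets are $(r-1)$-small, as required. □

**End of the proof of Theorem 4.1.** Lemma 4.3 and $\ell-2$ applications of Lemma 4.4 give a $0$-resistant selector of size $\ell m+1\le n$. Apply it to every ordered subsample of this size, and let $T(\mathbf y)$ be the average of the selected curves. This weighted mean has the stated equivariance and invariance properties.

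If $\mathbf y\in\mathcal Y_m(\mathbf x)$, each subsample contains at most $m$ changed curves. Hence, each selected curve lies in one of finitely many bounded sets determined by $\mathbf x$. It follows that $T$ resists $m$ outliers at every $\mathbf x$, and $\varepsilon^*(T,\mathbf x)\ge(m+1)/n=\lceil n/\ell\rceil/n$. □

### 4.3. The possible values

A *Luzin set* in $\mathcal N$, with the product topology, is an uncountable set that meets every meagre set in countably many points. We use the following standard result (see [2] and [4, Section 11.3]). Let $\kappa$ be an uncountable regular cardinal. Adding $\kappa$ Cohen reals to a model of ZFC and the generalized continuum hypothesis preserves cardinals, and gives a model in which $2^{\aleph_0}=\kappa$ and there is a Luzin set of size $\kappa$.

**Corollary 4.5.**

(i) *The following statements are equivalent, and they hold under the continuum hypothesis:*

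- *$\varepsilon_n^*=\frac1n\lfloor\frac{n+1}{2}\rfloor$ for every $n$;*
- *some weighted mean of three curves resists one outlier at every sample;*
- *$\mathfrak b=\mathfrak d$.*

(ii) *The limit of $\varepsilon_n^*$ belongs to $\{1/2,1/3,1/4,\dots\}\cup\{0\}$. If ZFC is consistent, each of these values is consistent with ZFC.*

**Proof.** By Theorem 4.1, each statement in (i) is equivalent to $\ell=2$. The continuum hypothesis implies $\mathfrak b=\mathfrak d$ because $\aleph_1\le\mathfrak b\le\mathfrak d\le2^{\aleph_0}$.

The limit in (ii) is $1/\ell$. Let $p\ge1$ be an integer. Since $\kappa_r\ge\aleph_{r-1}$ for $r\ge1$, the equality $2^{\aleph_0}=\aleph_p$ implies $\ell\le p+1$.

Suppose next that there is a Luzin set $L$ of size at least $\aleph_p$. Each set $\{f:f\le g\}$ is nowhere dense, so it contains only countably many points of $L$. Hence, $c(F)=|F|$ for every uncountable $F\subseteq L$. Induction in (2) gives $\kappa_{j+1}=\aleph_j$ for $0\le j\le p$, and thus $\ell\ge p+1$.

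The model with $\aleph_p$ Cohen reals therefore has $\ell=p+1$, and the model with $\aleph_{\omega+1}$ Cohen reals has $\ell=\infty$. □

## 5. Concluding remarks

In a single Hilbert norm, a weighted mean can have breakdown point close to $1/2$. In all Sobolev norms at once, this is possible at every sample exactly when $\mathfrak b=\mathfrak d$. Otherwise, the best limiting value is at most $1/3$. By Theorem 3.1, no estimator that improves on $1/n$ in Theorem 4.1 is Borel measurable, so that theorem describes the limits of weighted means and does not provide a practical procedure.

The obstruction comes from giving each curve a single weight. To see this, expand the curves in Chebyshev polynomials $P_j$ and take the median of each coefficient $c_j$. If fewer than half of the curves are replaced, the $j$th median has modulus at most $\sum_i|c_j(x_i)|$. Smooth curves satisfy $\sum_j|c_j(x)|\,\|P_j\|_k<\infty$ for every $k$, so this Borel estimator remains bounded. However, it may leave the convex hull of the sample.

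When a measurable weighted mean is wanted, Theorem 3.2 shows that high breakdown can be recovered on samples satisfying (1) by estimating the norm from the data. The efficiency of that M-estimator, and its behavior for discretely observed curves, remain to be studied.
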